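\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Nb}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\cost}[1]{\langle\mathbf{b},#1\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pbox}[2]{\par\medskip\noindent
\fbox{\begin{minipage}{0.96\columnwidth}\textbf{#1} #2\end{minipage}}%
\par\medskip}

\begin{document}

\title{A Short Convergence Proof for Cyclic Iterative Joint LP Decoding
of LDPC Codes and Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

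\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Kim
and Pfister for iterative joint linear-programming (LP) decoding with
the cyclic schedule. Each update replaces a bit marginal of the trellis
by a normalized geometric mean, and the logarithm of the normalizer
measures the progress made. As a result, the soft output converges to a
feasible point of the LP whose cost per bit is nearly optimal when the
smoothing constants $K_1,K_2$ are large. This holds for exact block
updates, and for the explicit update of the algorithm when $K_1>dK_2$,
where $d$ is the largest bit degree. If the trellis accepts every input
word and all checks have degree at least three, then the soft output is
exactly feasible after finitely many steps, with no rounding. One
example shows that the threshold $dK_2$ is sharp and that two
definitions in the original statement must be corrected.
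\end{abstract}

\section{Introduction}

Turbo equalization \cite{Douillard} decodes a code sent over a
finite-state channel (FSC) by passing messages between the channel
trellis and the code. It works well in practice but comes with few
guarantees. The linear-programming (LP) decoder of Feldman et al.\
\cite{Feldman} is easier to analyze, and it was extended to low-density
parity-check (LDPC) codes on FSCs by Flanagan \cite{Flanagan} and by Kim
and Pfister \cite{KPisit}.

In \cite{KP}, Kim and Pfister built on work of Vontobel and Koetter
\cite{VK} and Burshtein \cite{Burshtein} to obtain a solver for the
joint LP that resembles turbo equalization. Their main result
\cite[Thm.~11]{KP} says that, under a cyclic schedule and with large
smoothing constants, this solver yields a feasible point whose cost per
bit is nearly optimal. The proof appears in \cite{KPjournal}. It solves
the KKT equations of a smoothed dual problem, invokes a convergence
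theorem for block coordinate descent \cite[Prop.~2.7.1]{Bertsekas}, and
then recovers a feasible primal point by way of Lagrangian duality.
Related solvers have been analyzed through convex duality and Bregman
projections \cite{HS,LPJ,Peyre}. In this literature, exact feasibility
is usually obtained from a separate repair step (e.g.,
\cite{Burshtein,SS}).

In this paper, we derive the theorem from two identities. Beyond these,
the convergence proof needs only the nonnegativity of relative entropy,
the arithmetic--geometric mean (AM--GM) inequality, and compactness of
the simplex. It takes no derivatives, cites no duality or convergence
theorem, and needs no bound on the messages. The repair step disappears
when the trellis accepts every input word and all checks have degree at
least three. The proof also covers the update that the algorithm of
\cite{KP} actually executes, which is not an exact block maximization,
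provided that the ratio $K_1/K_2$ of the smoothing constants exceeds
every bit degree.

The method comes from the theory of iterative scaling. The limit-point
argument is Csisz\'ar's \cite[Thm.~3.2]{Csiszar}, and the use of AM--GM
to control an inexact scaling step goes back to Darroch and Ratcliff
\cite{DR}. Lemma~\ref{lem:gap} is a form of the Gibbs variational
identity, and the entropy bound on the smoothing error is standard. Our
contribution is to put the decoder update in a form to which these ideas
apply directly (Lemma~\ref{lem:step}), and to observe that they also
give feasibility in finite time.

Sec.~\ref{sec:back} describes the decoder and Sec.~\ref{sec:new} proves
the theorem. The statement printed in \cite{KP} needs two corrections,
which are listed in Remark~\ref{rem:printed} and justified by the
example in Sec.~\ref{sec:ex}. Sec.~\ref{sec:concl} concludes.

\section{Background: Iterative Joint LP Decoder}\label{sec:back}

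\subsection{Notation}

We mostly follow \cite{KP}. Bits are indexed by
$i\in\{1,\ldots,N\}$ and checks by $j$. Their neighborhoods in the
Tanner graph are $\Nb(i)$ and $\Nb(j)$. We put $d_i=|\Nb(i)|$ and
$d=\max_i d_i$. The even subsets of $\Nb(j)$ form the set $\E_j$. For
$\B\in\E_j$, the bit $x_i(\B)$ is $1$ if $i\in\B$ and $0$ otherwise.

Section $i$ of the trellis is a set $\mathcal{T}_i$ of at most $O$
edges. An edge $e$ runs from state $s(e)$ to state $s'(e)$ and has an
input bit $x(e)$ and a real branch metric $b_{i,e}$. Edges of
probability zero are deleted. A \emph{path} is a sequence
$\pi=(e_1,\ldots,e_N)$ with $e_i\in\mathcal{T}_i$ and
$s'(e_i)=s(e_{i+1})$. It is \emph{labeled} by the word with bits
$x_i(\pi)=x(e_i)$.

We write $H$ for entropy and $\KL$ for relative entropy, both in nats,
and $\|\cdot\|$ for the $\ell_1$ norm.

\subsection{Joint LP Decoder}

A \emph{flow} $\bg$ consists of a probability vector $g_i$ on each
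$\mathcal{T}_i$ such that, for all $i<N$ and all states $k$,
\[
\sum_{e:\,s'(e)=k}g_{i,e}=\sum_{e:\,s(e)=k}g_{i+1,e}.
\]
Its bit marginals are $f_i(\bg)=\sum_{e:\,x(e)=1}g_{i,e}$, and its cost
is $\cost{\bg}=\sum_{i,e}b_{i,e}g_{i,e}$.

\pbox{Problem-P:}{Minimize $\cost{\bg}$ over flows $\bg$ and
distributions $w_j$ on $\E_j$, subject to
\[
w_j(x_i=1)=f_i(\bg)\quad\text{for all } j \text{ and } i\in\Nb(j).
\]}

The minimum is denoted by $P^*$. A flow $\bg$ is \emph{feasible} if
these constraints hold for some $\bw=(w_j)$.

\emph{Standing assumptions.} Problem-P is feasible, every check has
degree at least two, and every bit takes both values on the set of
paths. These assumptions say only that $P^*$ and the messages $M_{p,j}$
and $\gamma_p$ below are finite.

\begin{defn}
A \emph{family} $u=(\nu,\bw)$ consists of a distribution $\nu$ on paths
and a distribution $w_j$ on each $\E_j$. It is \emph{consistent} if
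$w_j(x_i=1)=\nu(x_i=1)$ for all $j$ and $i\in\Nb(j)$.
\end{defn}

The edge marginals of $\nu$ form a flow $\bg(\nu)$, and every flow $\bg$
arises in this way. Indeed, draw $e_1$ from $g_1$, and then draw each
$e_{i+1}$ from $g_{i+1}$ conditioned on $s(e_{i+1})=s'(e_i)$. By flow
conservation and induction, $e_i$ has law $g_i$. Thus the feasible
points of Problem-P are exactly the pairs $(\bg(\nu),\bw)$ with
$(\nu,\bw)$ consistent.

\subsection{Iterative Solver}

Fix $K_1,K_2>0$ and let $a=K_2/K_1$. The smoothed primal problem is the
following.

\pbox{Problem-PS:}{Minimize, over consistent $u=(\nu,\bw)$,
\[
F(u)\triangleq\cost{\bg(\nu)}-\frac{1}{K_1}\sum_jH(w_j)
-\frac{1}{K_2}H(\nu).
\]}

Real messages $\msg=(m_{i,j})_{j\in\Nb(i)}$ define a strictly positive
family $z(\msg)=(\mu,\boldsymbol{\omega})$ by
\begin{equation}\label{eq:beliefs}
\begin{aligned}
\mu(\pi)&=\frac1Z\exp\Big(-K_2\sum_i\Gamma_{i,e_i}\Big),\\
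\omega_j(\B)&=\frac1{Z_j}\exp\Big(-K_1\sum_{i\in\B}m_{i,j}\Big),
\end{aligned}
\end{equation}
where $\Gamma_{i,e}=b_{i,e}-x(e)\sum_{j\in\Nb(i)}m_{i,j}$ and $Z,Z_j$
are normalizers. The forward and backward (BCJR) recursions in \cite{KP}
evaluate sums of these path weights by the distributive law. In
particular, their normalized edge posteriors form the flow $\bg(\mu)$,
which we call the \emph{soft output}. With the recursions expanded, the
smoothed dual problem of \cite{KP} reads as follows.

\pbox{Problem-DS:}{Maximize, over $\msg$,
\[
D(\msg)\triangleq-\frac1{K_1}\sum_j\ln Z_j-\frac1{K_2}\ln Z.
\]}

The trellis-to-bit and check-to-bit messages are
\[
\gamma_p=\ln\frac{\mu(x_p=0)}{\mu(x_p=1)},\qquad
M_{p,j}=\frac1{K_1}\ln\frac{1-l_{p,j}}{1+l_{p,j}},
\]
where $l_{p,j}=\prod_{i\in\Nb(j)\setminus p}\tanh(K_1m_{i,j}/2)$. The
theorem concerns the cyclic (``modified'') algorithm of \cite{KP}, run
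without a stopping rule.

\pbox{Algorithm 1:}{Start from $\msg=\mathbf{0}$. Visit $p=1,\ldots,N$
cyclically, and at each visit set
\begin{equation}\label{eq:update}
m_{p,j}=M_{p,j}+\gamma_p/K_1\quad\text{for all } j\in\Nb(p).
\end{equation}}

Here $M_{p,j}$ does not involve the messages being replaced, whereas
$\gamma_p$ equals $-K_2\sum_jm_{p,j}$ plus a term free of them. So
\eqref{eq:update} has two readings, and we treat both.
\begin{itemize}
\item The \emph{explicit update} evaluates $\gamma_p$ at the old
messages, as the algorithm in \cite{KP} prescribes.
\item The \emph{implicit update} evaluates $\gamma_p$ at the new
messages. Then \eqref{eq:update} is a linear system with the invertible
matrix $I+a\mathbf{1}\mathbf{1}^{\mathsf T}$. This is the exact block
step that the coordinate-descent argument of \cite{KPjournal} requires.
\end{itemize}

\section{New Results: A Short Convergence Proof}\label{sec:new}

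\subsection{Derivation of Two Identities}

For families $u=(\nu,\bw)$ and $z=(\mu,\boldsymbol{\omega})$, let
\[
\Delta(u\|z)\triangleq\KL(\nu\|\mu)+a\sum_j\KL(w_j\|\omega_j).
\]
For fixed $u$, this is a continuous function of $z$ with values in
$[0,\infty]$, and it vanishes exactly at $z=u$. The first identity shows
that it measures the gap between the two smoothed objectives.

\begin{lem}\label{lem:gap}
For every consistent $u$ and every $\msg$,
\begin{equation}\label{eq:gap}
\Delta(u\|z(\msg))=K_2\big(F(u)-D(\msg)\big).
\end{equation}
\end{lem}
\begin{IEEEproof}
By \eqref{eq:beliefs} and $aK_1=K_2$,
\begin{align*}
\KL(\nu\|\mu)&=\ln Z-H(\nu)+K_2\cost{\bg(\nu)}\\
&\qquad-K_2\sum_j\sum_{i\in\Nb(j)}m_{i,j}\,\nu(x_i=1),\\
a\,\KL(w_j\|\omega_j)&=a\ln Z_j-aH(w_j)\\
&\qquad+K_2\sum_{i\in\Nb(j)}m_{i,j}\,w_j(x_i=1).
\end{align*}
Add the second equation, for every $j$, to the first. The sums
containing $m_{i,j}$ cancel by consistency.
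\end{IEEEproof}

The second identity describes one update at a bit $p$. Let $q$ and $r_j$
be the laws of $x_p$ under $\mu$ and $\omega_j$, for $j\in\Nb(p)$.
Primes mark values after the update. Put
\[
(\tau,\theta)=\begin{cases}
(q,\;a)&\text{(explicit update)},\\
\big(q',\;a/(1+ad_p)\big)&\text{(implicit update)},
\end{cases}
\]
and define
\[
G(x)=q(x)^{1-d_p\theta}\!\!\prod_{j\in\Nb(p)}\!\!r_j(x)^{\theta},
\qquad\sigma=G(0)+G(1).
\]

\begin{lem}\label{lem:step}
The update gives $r_j'=\tau$ and $q'=G/\sigma$, and
\begin{equation}\label{eq:gain}
D(\msg')-D(\msg)=-\frac{\ln\sigma}{\theta K_1}.
\end{equation}
Also, $\|\mu'-\mu\|=\|q'-q\|$ and
$\|\omega_j'-\omega_j\|=\|\tau-r_j\|$ for $j\in\Nb(p)$. The other
$\omega_j$ do not change.
\end{lem}
\begin{IEEEproof}
Let $v_i=\exp(-K_1m_{i,j})$. The total weights of the even and the odd
subsets of $\Nb(j)\setminus p$ are
$\frac12\big[\prod_i(1+v_i)\pm\prod_i(1-v_i)\big]$, whose ratio is
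$(1+l_{p,j})/(1-l_{p,j})$. Hence
\[
\ln\frac{r_j(0)}{r_j(1)}=K_1(m_{p,j}-M_{p,j}).
\]
The same formula holds after the update, so \eqref{eq:update} says
precisely that $r_j'=\tau$.

Let $\phi_j(x)=\exp\big(-K_1(m'_{p,j}-m_{p,j})x\big)$. Up to
normalization, the update multiplies $\omega_j$ by $\phi_j(x_p)$ and
$\mu$ by $\prod_j\phi_j(x_p)^{-a}$. A ratio of two distributions that
depends only on $x_p$ equals the ratio of their $x_p$-marginals. So, for
some constant $C>0$,
\begin{equation}\label{eq:ratio}
\frac{\omega_j'}{\omega_j}=\frac{\tau}{r_j},\qquad
\frac{\mu'}{\mu}=\frac{q'}{q}
=\frac1C\prod_{j\in\Nb(p)}\Big(\frac{r_j}{\tau}\Big)^{a},
\end{equation}
with all marginals evaluated at $x_p$. This gives the two norm
identities. Substituting $\tau=q$ or $\tau=q'$ in the last equality and
solving for $q'$ gives $q'=C^{-\theta/a}G$ in both cases. Thus
$\sigma=C^{\theta/a}$.

Finally, take any consistent $(\nu,\bw)$. By \eqref{eq:gap},
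\[
K_2\big(D(\msg')-D(\msg)\big)
=\mathbb{E}_{\nu}\ln\frac{\mu'}{\mu}
+a\sum_j\mathbb{E}_{w_j}\ln\frac{\omega_j'}{\omega_j}.
\]
Insert \eqref{eq:ratio}. Since $x_p$ has the same law under $\nu$ and
$w_j$, the terms $\ln(r_j/\tau)$ cancel. What remains is
$-\ln C=-(a/\theta)\ln\sigma$, which proves \eqref{eq:gain}.
\end{IEEEproof}

\subsection{Convergence Analysis}

Let $\msg^t$, $z^t=z(\msg^t)$ and $\bg^t$ be the messages, the family
and the soft output after $t$ updates.

\begin{thm}\label{thm:main}
Under the standing assumptions, run Algorithm~1 with the implicit
update, or with the explicit update and $K_1>dK_2$. Let
\[
\eta=\frac{d\ln2}{K_1}+\frac{\ln O}{K_2}.
\]
\begin{itemize}
\item[(a)] Problem-PS has a unique minimizer
$\tilde u=(\tilde\nu,\tilde{\bw})$. We have $z^t\to\tilde u$ and
$D(\msg^t)\uparrow F(\tilde u)=\sup D$. In particular,
$\bg^t\to\tilde{\bg}\triangleq\bg(\tilde\nu)$.
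\item[(b)] The flow $\tilde{\bg}$ is feasible in Problem-P, and its cost
$\tilde P\triangleq\cost{\tilde{\bg}}$ satisfies
\[
0\le\frac{\tilde P-P^*}{N}\le\eta.
\]
Also, $0\le(P^*-F(\tilde u))/N\le\eta$.
\item[(c)] Suppose, in addition, that every word in $\{0,1\}^N$ labels a
path and that every check has degree at least three. Let $\delta>\eta$.
Then, for all large $t$, the flow $\bg^t$ is itself feasible and
$0\le(\cost{\bg^t}-P^*)/N\le\delta$.
\end{itemize}
Given any $\delta>0$, every choice $K_2\ge\ln(2O)/\delta$ and $K_1>dK_2$
suits both updates and gives $\eta<\delta$.
\end{thm}

\begin{IEEEproof}
(a) The exponents in $G$ are positive and sum to one. This is the only
use of the condition $K_1>dK_2$. By AM--GM,
\[
\sigma\le\sum_{x\in\{0,1\}}\Big((1-d_p\theta)q(x)
+\theta\!\!\sum_{j\in\Nb(p)}\!\!r_j(x)\Big)=1,
\]
with equality only if every $r_j$ equals $q$. So $D(\msg^t)$ is
nondecreasing by \eqref{eq:gain}. It is bounded above by \eqref{eq:gap},
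and hence $\sigma\to1$ along the run.

For each $p$, the quantity $\sigma$ is a continuous function of
$(q,(r_j))$ on a compact set, so the equality case forces $r_j-q\to0$.
Since $G(x)$ lies between the least and the greatest of $q(x)$ and the
$r_j(x)$, we also get $q'-q\to0$. Lemma~\ref{lem:step} now gives
$z^{t+1}-z^t\to0$. Each bit is visited once in every $N$ steps, and its
discrepancies $r_j-q$ at these visits tend to zero. Therefore every
limit point of $(z^t)$ is consistent.

By compactness there is a limit point $\tilde u$. By \eqref{eq:gap}, the
sequence $\Delta(\tilde u\|z^t)$ is nonincreasing. It tends to zero
along a subsequence, and so it tends to zero. Hence $\tilde u$ is the
only limit point, $z^t\to\tilde u$, and $D(\msg^t)\to F(\tilde u)$.
Passing to the limit in \eqref{eq:gap} gives
\begin{equation}\label{eq:pyth}
\Delta(u\|\tilde u)=K_2\big(F(u)-F(\tilde u)\big)
\end{equation}
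for every consistent $u$. So $\tilde u$ is the unique minimizer of $F$.
Also, $D\le F(\tilde u)$ everywhere by \eqref{eq:gap}.

(b) Since $\tilde u$ is consistent, $\tilde{\bg}$ is feasible and
$P^*\le\tilde P$. Every family has $H(\nu)\le N\ln O$ and
$\sum_jH(w_j)\le\sum_j|\Nb(j)|\ln2\le dN\ln2$. Thus the amount
subtracted from the cost in $F$ lies in $[0,\eta N]$. If $u^*$ is a
consistent family of cost $P^*$, then
\begin{equation}\label{eq:chain}
\tilde P-\eta N\le F(\tilde u)\le F(u^*)\le P^*\le\tilde P,
\end{equation}
which gives both claims.

(c) Let $\nu$ give mass $\frac12$ each to a path labeled $0\cdots0$ and
a path labeled $1\cdots1$, and let every $w_j$ be uniform. All bit
marginals equal $\frac12$, so this family $u$ is consistent. By
\eqref{eq:pyth}, $\Delta(u\|\tilde u)$ is finite. Hence every
$\tilde w_j$ is strictly positive.

The indicator vectors of the sets in $\E_j$ affinely span
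$\mathbb{R}^{\Nb(j)}$, because $\emptyset\in\E_j$ and
\[
2\cdot\mathbf{1}_{\{i\}}=\mathbf{1}_{\{i,k\}}+\mathbf{1}_{\{i,l\}}
-\mathbf{1}_{\{k,l\}}
\]
for distinct $i,k,l\in\Nb(j)$. The vector
$(f_i(\tilde{\bg}))_{i\in\Nb(j)}$ is their convex combination with the
positive weights $\tilde w_j$, so it lies in the interior of their
convex hull. Since $\bg^t\to\tilde{\bg}$, the vector
$(f_i(\bg^t))_{i\in\Nb(j)}$ lies in this hull for all $j$ and all large
$t$. That is, $\bg^t$ is feasible. Its cost is then at least $P^*$, and
tends to $\tilde P<P^*+\delta N$.

For the last assertion, $K_1>dK_2$ gives $\eta<\ln(2O)/K_2$.
\end{IEEEproof}

\begin{rem}\label{rem:printed}
Parts (a) and (b) give \cite[Thm.~11]{KP} with two corrections, without
which that statement is false (see Sec.~\ref{sec:ex}).

First, \cite{KP} defines $\tilde P$ as the minimum value of Problem-PS.
That value never exceeds $P^*$, so the printed inequality must either
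refer to the cost of $\tilde{\bg}$ or have its difference reversed. Part
(b) proves both versions.

Second, \cite{KP} introduces Problem-PS as the dual of Problem-DS, but
writes the entropy $H(g_p)$ of one section in place of the path entropy
$H(\nu)$. Part (a) shows that the path entropy gives the intended
duality. Since $0\le H(g_p)\le\ln O$, the chain \eqref{eq:chain} and the
bounds in (b) also hold for the minimum and for any minimizer of the
printed problem. However, the algorithm need not approach such a
minimizer.
\end{rem}

\begin{rem}
Checks of degree two are allowed in (a) and (b). For feasibility in
finite time, they can be handled by a mixing step in the spirit of
\cite{Burshtein,KPjournal}, still assuming that every word labels a
path.

Let $\bff=\bff(\bg^t)$, and obtain $\bar{\bff}$ by averaging $\bff$ over
each class of bits connected by degree-two checks. Both vectors tend to
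$\bff(\tilde{\bg})$. The vector $\bar{\bff}$ meets the degree-two
constraints and, by the proof of (c), it meets the others for large $t$.
Put
\[
\epsilon=\max_i\frac{|\bar f_i-f_i|}{\min(f_i,1-f_i)}.
\]
Positivity of the $\tilde w_j$ gives $0<f_i(\tilde{\bg})<1$ for every
bit in a check, so $\epsilon\to0$. If $\epsilon=0$, we keep $\bg^t$.
Otherwise, $\bff+(\bar{\bff}-\bff)/\epsilon$ lies in $[0,1]^N$. It is
thus a convex combination of words, and equals $\bff(\mathbf{h})$ for
some flow $\mathbf{h}$. For large $t$, the flow
$(1-\epsilon)\bg^t+\epsilon\mathbf{h}$ has bit marginals $\bar{\bff}$
and is feasible. It tends to $\tilde{\bg}$, so it eventually obeys the
cost bound in (c).
\end{rem}

\section{Performance on a Small Example}\label{sec:ex}

The following example is not needed for the proof. It explains the form
of Theorem~\ref{thm:main}. Take $d\ge1$, $N=2d+1$ and
$\Nb(j)=\{1,2j,2j+1\}$ for $j=1,\ldots,d$. The trellis has one state and
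one edge for each input bit at each time. The edge with input $1$ at
time $1$ has metric $c>0$, and all other metrics are zero. Up to
additive constants, these are the metrics of a memoryless channel with
log-likelihood ratios $(c,0,\ldots,0)$. The cost of a flow is $cf_1$,
and $P^*=0$.

By induction, every $M_{p,j}$ and every $m_{i,j}$ with $i>1$ stays zero,
and $\gamma_1=K_2(c-\sum_jm_{1,j})$. A sweep of explicit updates
therefore maps $\gamma_1$ to $K_2c-ad\gamma_1$. After $n$ sweeps,
\[
\gamma_1=K_2c\;\frac{1-(-ad)^{n+1}}{1+ad}.
\]
If $K_1\le dK_2$, then $\gamma_1\ge K_2c$ for even $n$ and
$\gamma_1\le0$ for odd $n$. The soft output does not converge, and its
cost is at least $c/2$ after every odd sweep, however large $K_1$ and
$K_2$ are. So the condition $K_1>dK_2$ is sharp for every $d\ge1$. If
this condition holds, or if the update is implicit, then
$\gamma_1\to K_2c/(1+ad)$.

Now consider Problem-PS as printed in \cite{KP}, with $H(g_p)$ for some
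$p\ne1$. (For $p=1$, relabel the bits.) Let $h$ be the binary entropy
function. Given $f_1=f$, the bounds $H(w_j)\le h(f)+\ln2$ and
$H(g_p)\le\ln2$ are attained together. The problem thus reduces to
minimizing
\[
cf-\frac{d}{K_1}\big(h(f)+\ln2\big)-\frac{\ln2}{K_2}.
\]
For all $K_1$ and $K_2$, the minimum is negative and hence below $P^*$.
It is attained only where $\ln\frac{1-f}{f}=K_2c/(ad)$, which differs
from $K_2c/(1+ad)$. Both corrections in Remark~\ref{rem:printed} are
therefore necessary.

\section{Conclusions}\label{sec:concl}

In this paper, we have proved the corrected convergence theorem of
\cite{KP} from the identities \eqref{eq:gap} and \eqref{eq:gain}. The
second makes the dual objective increase and forces consistency in the
limit. The first then gives convergence and optimality and, under the
assumptions of Theorem~\ref{thm:main}(c), feasibility in finite time.
The explicit update requires $K_1>dK_2$, and the constants chosen in
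\cite{KP} ($d=3$, $K_1=1000$, $K_2\le100$) meet this condition. Like the
original theorem, ours gives no iteration count and does not cover the
faster schedule used in the simulations of \cite{KP}.

\end{document}
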